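\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\EG}{EG}
\allowdisplaybreaks

\title{Time-reversed regularization for nonconvex bilevel optimization over monotone inclusions, and the sharp exponential cost of KKT points}
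\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a composite function with a nonconvex smooth part over the zeros of $V+\partial\hat f$ in a Hilbert space, where $V$ is monotone and Lipschitz continuous and $\hat f$ is convex with bounded domain. No error bound or Attouch--Czarnecki condition is imposed. We ask how many evaluations of $V$ are needed to find a point with inner residual at most $\alpha$ and KKT residual at most $\beta$. In a separable infinite-dimensional space the worst-case answer, for deterministic and randomized algorithms alike, is
\[
\frac{LD}{\alpha}\exp\Bigl((4+o(1))\frac{\ell\Delta}{\beta^2}\Bigr)\qquad\text{as }\alpha,\beta\to0 .
\]
Here $L$ and $\ell$ are the Lipschitz constants of $V$ and of the outer gradient, $D$ and $\ell D$ bound the diameter of the domain and the outer subgradients, and $\Delta\le \ell D^2/4$ bounds the initial outer gap. When $V$ is a gradient, the cost is polynomial. The upper bound is attained by the regularized extragradient method of Bo\c t, Chenchene and Hulett if, after a warm start, its harmonic regularization schedule is run backwards in time. In $\R^d$, the same reversal gives a method whose cost is polynomial in $d$, $1/\beta$ and $\ln(1/\alpha)$.
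\end{abstract}

\section{Introduction}
This paper concerns the bilevel problem
\begin{equation}\label{eq:P}
\begin{aligned}
&\text{minimize} && H(x):=h(x)+\hat h(x),\\
&\text{subject to} && 0\in A(x):=V(x)+\partial\hat f(x)
\end{aligned}
\end{equation}
in a real Hilbert space $\cH$. The operator $V$ is monotone and Lipschitz continuous, and the functions $\hat f$ and $\hat h$ are convex. The function $h$ has a Lipschitz gradient but \emph{need not be convex}. We write $Z:=\zer A$ and $\partial H:=\nabla h+\partial\hat h$.

The usual treatment of \eqref{eq:P} follows the regularized operator $A+\varepsilon\partial H$ while $\varepsilon$ decreases to zero \cite{AC10,Cabot05,Solodov07}. For convex $h$, rates in terms of gap functions at averaged iterates are given in \cite{DMSS,SY}. Bo\c t, Chenchene and Hulett \cite{BCH} went further and estimated the regularized operator at the iterates themselves. Their estimate can be expressed through the following notion. We call $x$ an \emph{$(\alpha,\beta)$-KKT point} of \eqref{eq:P} if there are $v\in A(x)$, $p\in\partial H(x)$ and $\lambda\ge0$ such that
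\begin{equation}\label{eq:KKT}
\|v\|\le\alpha\qquad\text{and}\qquad\|p+\lambda v\|\le\beta .
\end{equation}
Suppose that $h$ is convex, that $\varepsilon_k$ is of order $k^{-\delta}$ with $0<\delta\le\frac12$, and that an Attouch--Czarnecki condition holds. Then the regularized extragradient method Bi-EG of \cite{BCH} satisfies \eqref{eq:KKT} with $\lambda=1/\varepsilon_k$ and
\begin{equation}\label{eq:convexrates}
\alpha=\cO(k^{-\delta}),\qquad\beta=o(k^{\delta-1/2});
\end{equation}
see \cite[Proposition 3.13 and Theorem 3.14]{BCH}. The last-iterate results of that paper are deduced from this estimate. An accelerated method, again for convex $h$, is given in \cite{BCH2}.

For nonconvex $h$, polynomial bounds are known when $V$ is a gradient. In the smooth case, \eqref{eq:KKT} is then the stationarity notion of Cao, Jiang, Yazdandoost Hamedani and Mokhtari \cite{CJHM}, who reach it in polynomially many steps. Jiang et al.\ \cite{JAMH} and Merchav and Sabach \cite{MS} bound gaps of Frank--Wolfe type over a convex inner level. For a general monotone $V$, the closest work is that of Samadi and Yousefian \cite{SY}. They compute stationary points by inexact projections onto $Z$, assuming that the inner problem is weakly sharp. We know of no earlier bound for \eqref{eq:KKT} that allows a nonconvex $h$ and a non-potential $V$ without a geometric assumption.

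In that situation the regularized operator is neither monotone nor a gradient. In fact it is arbitrary: every $1$-Lipschitz field $F$ is the sum of the monotone operator $F+\mathrm{Id}$ and the gradient of $-\frac12\|\cdot\|^2$. Solving the regularized inclusion for a \emph{prescribed} $\varepsilon$ therefore includes the computation of Brouwer fixed points, which can take exponentially many evaluations in the dimension \cite{HPV}. Our starting point is that a Lyapunov function reappears when $\varepsilon$ \emph{increases} at a suitable speed.

\subsection{Contributions}
Let $L$ and $\ell$ be Lipschitz constants of $V$ and $\nabla h$. In the discrete-time results, $\dom\hat f$ has diameter at most $D$, the function $\hat h$ is continuous, $\partial H$ is bounded by $\ell D$ on $\dom\hat f$, and $\Delta$ bounds the initial outer gap (Assumption \ref{ass:disc}).

$\bullet$ \textbf{Time-reversed regularization.} We keep the dynamical system and the iteration of \cite{BCH}, but use the increasing parameter
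\[
\varepsilon(t)=\frac{1}{2\ell(T-t)}
\]
and its discrete counterpart. For $\alpha\le LD$ and $\beta\le\ell D$, the resulting algorithm, including its warm start, finds an $(\alpha,\beta)$-KKT point with
\[
\cO\Bigl(\Bigl(\frac{LD}{\alpha}+\frac{\ell^2D^2}{\beta^2}\Bigr)\ln\Bigl(\frac{3\ell D}{\beta}\Bigr)\exp\Bigl(\frac{4\ell\Delta}{\beta^2}\Bigr)\Bigr)
\]
evaluations of $V$, in any Hilbert space (Theorem \ref{thm:upper}).

$\bullet$ \textbf{A matching lower bound.} Neither the exponential nor the constant $4$ can be improved. If $\cH$ is separable and infinite-dimensional and $\Delta\le\ell D^2/4$, the optimal number of evaluations over all randomized algorithms is
\[
\frac{LD}{\alpha}\exp\Bigl((4+o(1))\frac{\ell\Delta}{\beta^2}\Bigr)\qquad\text{as }\alpha,\beta\to0
\]
(Theorem \ref{thm:main}). Hence, with $k$ evaluations and $\delta\in(0,1)$, the optimal nonconvex counterpart of \eqref{eq:convexrates} is
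\[
\alpha=\frac{LD}{k^{\delta}},\qquad\beta=(2+o(1))\sqrt{\frac{\ell\Delta}{(1-\delta)\ln k}} .
\]
The hard instances have a known concave quadratic as outer function. Thus, for the criterion \eqref{eq:KKT}, a monotone inner level is exponentially harder than a convex minimization problem at the inner level. The lower bound makes no claim about weaker criteria, such as Frank--Wolfe gaps.

$\bullet$ \textbf{A polynomial method in finite dimension.} In $\R^d$, an implicit version of the reversal finds an $(\alpha,\beta)$-KKT point at a cost polynomial in $d$, $\ell D/\beta$, $\ell\Delta/\beta^2$ and $\ln(LD/\alpha)$ (Theorem \ref{thm:finite}). Leaving the multiplier free therefore removes the Brouwer-type obstruction.

\subsection{A motivating bilevel optimization problem}
Let $V$ be the pseudo-gradient of a monotone game and let $\hat f$ be the indicator function of its bounded strategy set, so that $Z$ is the set of Nash equilibria. The best equilibrium for a convex social cost $C$ solves \eqref{eq:P} with $h=C$. The worst equilibrium, which defines the price of anarchy, solves it with $h=-C$; see \cite{SY}. Only the first of these problems is covered by the convex theory. Selection by a smooth nonconvex penalty added to a convex regularizer leads to the same setting as the second.

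\section{A time-reversed dynamical system for the smooth bilevel problem}\label{sec:cont}
The mechanism is easiest to see for $\hat f=\hat h=0$. The later sections use only inequality \eqref{eq:young} from this one.

\begin{ass}\label{ass:cont}
The operator $V:\cH\to\cH$ is monotone and Lipschitz continuous. The function $h:\cH\to\R$ is bounded below and has an $\ell$-Lipschitz gradient.
\end{ass}

\subsection{The dynamical system}
Fix $a\ge1$ and $T>ea$. For $t\in[0,T-a]$, put
\[
\varepsilon(t):=\frac1{2\ell(T-t)},\qquad\Phi(t):=V(x(t))+\varepsilon(t)\nabla h(x(t)),
\]
and consider
\begin{equation}\label{eq:flow}
\dot x(t)+\dot\Phi(t)+\Phi(t)=0 .
\end{equation}
This is the flow of Attouch and Svaiter \cite{AS11}, regularized as in \cite{BCH} with exponent $\delta=1$, except that the schedule is traversed backwards. Note that $\dot\varepsilon=2\ell\varepsilon^2$ and $\ell\varepsilon\le\frac12$.

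\subsection{An energy function and the resulting rate}
Define the KKT residual and the energy by
\[
r(t):=\frac{\Phi(t)}{\varepsilon(t)},\qquad\cE(t):=\|r(t)\|^2+4\ell\bigl(h(x(t))-\inf h\bigr).
\]
We will use the following inequality, obtained by maximizing over $u$:
\begin{equation}\label{eq:young}
\sigma\|w+u\|^2-\|u\|^2\le\frac{\sigma}{1-\sigma}\|w\|^2\qquad(w,u\in\cH,\ 0<\sigma<1).
\end{equation}

\begin{theorem}\label{thm:cont}
Under Assumption \ref{ass:cont}, every absolutely continuous solution of \eqref{eq:flow} satisfies, for almost every $t$,
\[
\dot\cE(t)\le-\Bigl(\frac1{T-t}-\frac1{(T-t)^2}\Bigr)\|r(t)\|^2 .
\]
Consequently, there is $t\in[0,T-a]$ such that
\[
\|r(t)\|^2\le\frac{\cE(0)}{\ln(T/a)-1}\qquad\text{and}\qquad\|V(x(t))\|\le\frac{\|r(t)\|+\|\nabla h(x(t))\|}{2\ell a}.
\]
\end{theorem}
\begin{proof}
The monotonicity of $V$ and the Lipschitz continuity of $\nabla h$ give $\langle\dot x,\dot\Phi\rangle\ge-\ell\varepsilon\|\dot x\|^2+\dot\varepsilon\frac{d}{dt}h(x)$. By \eqref{eq:flow} and \eqref{eq:young},
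\[
\langle\Phi,\dot\Phi\rangle=-\|\dot\Phi\|^2-\langle\dot x,\dot\Phi\rangle
\le\ell\varepsilon\|\Phi+\dot\Phi\|^2-\|\dot\Phi\|^2-\dot\varepsilon\frac{d}{dt}h(x)
\le\frac{\ell\varepsilon}{1-\ell\varepsilon}\|\Phi\|^2-2\ell\varepsilon^2\frac d{dt}h(x).
\]
Since $\frac d{dt}\|r\|^2=2\varepsilon^{-2}\langle\Phi,\dot\Phi\rangle-4\ell\varepsilon\|r\|^2$, we obtain
\[
\dot\cE\le-2\ell\varepsilon\Bigl(2-\frac1{1-\ell\varepsilon}\Bigr)\|r\|^2\le-2\ell\varepsilon(1-2\ell\varepsilon)\|r\|^2 ,
\]
which is the first claim. The bound on $r$ follows by integration, because $\cE\ge0$. The last bound follows from $V(x)=\varepsilon(r-\nabla h(x))$.
\end{proof}

The observation that the term containing $\dot\varepsilon$ can be integrated comes from \cite{BCH}. The reversal adds a second effect. Dividing by an increasing $\varepsilon$ creates the damping $-4\ell\varepsilon\|r\|^2$, about half of which compensates for the negative curvature of $h$.

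\section{A time-reversed proximal-extragradient algorithm for the composite problem}\label{sec:disc}
The following assumption is in force for the rest of the paper.

\begin{ass}\label{ass:disc}
The constants $L,\ell,D,\Delta>0$ and the starting point $\bar x$ satisfy the following conditions.
\begin{enumerate}[\rm(i)]
\item $V:\cH\to\cH$ is monotone and $L$-Lipschitz. The function $\hat f$ is proper, convex and lower semicontinuous. Its domain $X$ contains $\bar x$ and has diameter at most $D$.
\item $h:\cH\to\R$ has an $\ell$-Lipschitz gradient, $\hat h:\cH\to\R$ is convex and continuous, and $\|p\|\le\ell D$ for all $x\in X$ and $p\in\partial H(x)$.
\item With $H_*:=\inf_XH$, we have $\inf_{z\in Z}\{H(z)+\ell\|z-\bar x\|^2\}-H_*\le\Delta$.
\end{enumerate}
\end{ass}

If $\bar x\in Z$, the usual quantity $\Delta=H(\bar x)-H_*$ is admissible in (iii). If $\partial H$ is bounded on $X$, then both the bound in (ii) and the condition $\Delta\le\ell D^2/4$ used later can be met by enlarging $D$.

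The operator $A$ is maximally monotone with bounded domain, so $Z$ is nonempty, closed and convex. Also, $\partial(\hat f+\varepsilon\hat h)=\partial\hat f+\varepsilon\partial\hat h$ for $\varepsilon>0$; see \cite{BC} for these facts. For $p\in\partial H(x)$ and $y\in\cH$,
\begin{equation}\label{eq:weak}
H(y)\ge H(x)+\langle p,y-x\rangle-\tfrac\ell2\|y-x\|^2 .
\end{equation}
Applying \eqref{eq:weak} on finer and finer subdivisions of a segment shows that $H$ is $\ell D$-Lipschitz on $X$. For $y\in X$, the function
\[
K_y:=H+\ell\|\cdot-y\|^2
\]
is $\ell$-strongly convex, and its subgradients on $X$ have norm at most $3\ell D$.

\subsection{Stationary points and KKT points}
A point $x^*\in Z$ is \emph{stationary} for \eqref{eq:P} if $0\in\partial H(x^*)+N_Z(x^*)$. The criterion \eqref{eq:KKT} approximates exactly these points, with no constraint qualification.

\begin{proposition}
A point is stationary if and only if it is the strong limit of $(\alpha_k,\beta_k)$-KKT points with $\alpha_k,\beta_k\to0$.
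\end{proposition}
\begin{proof}
Let $x_k\to x^*$ be such points, with associated $v_k,p_k,\lambda_k$. The graph of $A$ is closed, so $x^*\in Z$. For $z\in Z$ we have $\langle v_k,x_k-z\rangle\ge0$, hence $\langle p_k,z-x_k\rangle\ge-\beta_kD$. Any weak cluster point $p$ of the bounded sequence $(p_k)$ therefore satisfies $p\in\partial H(x^*)$ and $-p\in N_Z(x^*)$.

Conversely, a stationary point $x^*$ minimizes $K:=K_{x^*}$ over $Z$. Let $x_\varepsilon$ be the zero of the maximally and strongly monotone operator $A+\varepsilon\partial K$. Choose $q_\varepsilon\in\partial K(x_\varepsilon)$ with $-\varepsilon q_\varepsilon\in A(x_\varepsilon)$. Monotonicity gives $\langle q_\varepsilon,x^*-x_\varepsilon\rangle\ge0$, so
\[
K(x_\varepsilon)+\tfrac\ell2\|x_\varepsilon-x^*\|^2\le K(x^*).
\]
The weak cluster points of $x_\varepsilon$ as $\varepsilon\to0$ lie in $Z$. Thus $\liminf K(x_\varepsilon)\ge K(x^*)$, and $x_\varepsilon\to x^*$. Finally, $x_\varepsilon$ is a $(3\ell D\varepsilon,\,2\ell\|x_\varepsilon-x^*\|)$-KKT point with $\lambda=1/\varepsilon$.
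\end{proof}

\subsection{The algorithm}
Replace $V$, $\hat f$ and $H$ by $V(D\,\cdot)/(LD)$, $\hat f(D\,\cdot)/(LD^2)$ and $H(D\,\cdot)/(\ell D^2)$. This turns $(\alpha,\beta,\Delta)$ into $(\frac{\alpha}{LD},\frac{\beta}{\ell D},\frac{\Delta}{\ell D^2})$ and gives
\begin{equation}\label{eq:norm}
L=\ell=D=1 .
\end{equation}
From now on, the theorems are stated in the original units, while the algorithms, lemmas and proofs use \eqref{eq:norm}.

Let $\theta$ be one of the functions $h$ and $\bar h:=h+\|\cdot-\bar x\|^2$. Let $0<\varepsilon\le\frac13$ and $s:=\frac14$, and put $\Phi:=V+\varepsilon\nabla\theta$ and $g:=\hat f+\varepsilon\hat h$. The operator $\Phi$ is $2$-Lipschitz. We write $(x^+,w^+)=\EG(x;\theta,\varepsilon)$ for one step of Bi-EG together with its residual:
\begin{equation}\label{eq:step}
y=\prox_{sg}\bigl(x-s\Phi(x)\bigr),\qquad x^+=\prox_{sg}\bigl(x-s\Phi(y)\bigr),\qquad w^+=\Phi(x^+)-\Phi(y)+\frac{x-x^+}{s}.
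\end{equation}
Then $y,x^+\in X$ and $w^+\in A(x^+)+\varepsilon(\nabla\theta+\partial\hat h)(x^+)$.

\begin{algorithm}[ht]
\caption{Time-reversed Bi-EG, in the units \eqref{eq:norm}}\label{alg}
\begin{algorithmic}[1]
\Require $\bar x$, $\Delta$, and tolerances $\alpha,\beta\in(0,1]$
\State Set $\varepsilon_n:=2/n$ and $a:=\lceil4/\alpha+6/\beta^2\rceil$. Let $N$ be the least power of $2$ with $N\ge a\exp(4\Delta/\beta^2+4)$.
\State Starting from $\bar x$, perform $16n$ steps $\EG(\,\cdot\,;\bar h,\varepsilon_n)$ for each $n=8,16,32,\dots,N$ in turn.
\State Perform $\lceil4N\ln(9/\beta^2)\rceil$ further steps $\EG(\,\cdot\,;\bar h,\varepsilon_N)$ and call the result $x_N$.
\For{$n=N-1,N-2,\dots,a$}
\State $(x_n,w_n):=\EG(x_{n+1};h,\varepsilon_n)$ and $r_n:=w_n/\varepsilon_n$
\EndFor
\State \Return the point $x_n$, $a\le n<N$, for which $\|r_n\|$ is smallest
\end{algorithmic}
\end{algorithm}

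Lines 2 and 3 of Algorithm \ref{alg} form the warm start, a standard continuation for the strongly convex outer function $K_{\bar x}$. In the main loop, $n$ counts the remaining time. In the original units, $s=1/(4L)$ and $\varepsilon_n=1/(2\ell sn)$, which is the schedule of Section \ref{sec:cont}.

\subsection{An energy function and preliminary estimates}
The first lemma is a variant of the residual estimates for the extragradient method in \cite{COZ,ULG} and \cite[Lemma 3.4]{BCH}. It retains the terms needed to absorb negative curvature. Set $\mu:=-1$ if $\theta=h$ and $\mu:=1$ if $\theta=\bar h$, so that $\nabla\theta-\mu\,\mathrm{Id}$ is monotone.

\begin{lemma}\label{lem:step}
Let $0<\varepsilon'\le\varepsilon\le\frac13$, let $w\in A(x)+\varepsilon'(\nabla\theta+\partial\hat h)(x)$, and let $y,x^+,w^+$ be given by \eqref{eq:step}. Put
\[
u_1:=w+\frac{y-x}s,\qquad u_2:=\frac{x^+-y}s,\qquad m:=\langle\nabla\theta(x),y-x\rangle+\hat h(y)-\hat h(x).
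\]
Then
\[
\|w^+\|^2\le\|w\|^2-\|u_1\|^2-\frac34\|u_2\|^2-\frac{\mu\varepsilon}2\|w-u_1-u_2\|^2-8(\varepsilon-\varepsilon')m .
\]
\end{lemma}
\begin{proof}
Write $b_1:=y-x$, $b_2:=x^+-y$, $b:=b_1+b_2$ and $\eta:=\varepsilon-\varepsilon'$. The vector $w-\Phi(x)+\eta\nabla\theta(x)$ is a subgradient of $\hat f+\varepsilon'\hat h$ at $x$. Together with the two proximal steps, this gives
\begin{align*}
g(y)-g(x)-\eta\bigl(\hat h(y)-\hat h(x)\bigr)&\ge\langle w-\Phi(x)+\eta\nabla\theta(x),b_1\rangle,\\
g(x^+)-g(y)&\ge-\langle b_1/s+\Phi(x),b_2\rangle,\\
g(x)-g(x^+)&\ge\langle b/s+\Phi(y),b\rangle .
\end{align*}
Adding the three inequalities yields
\[
\langle\Phi(y)-\Phi(x),b\rangle\le-\langle w,b_1\rangle+\frac{\langle b_1,b_2\rangle-\|b\|^2}{s}-\eta m .
\]
Let $q:=\Phi(x^+)-\Phi(y)$, so that $w^+=q-b/s$. Since $\langle\Phi(x^+)-\Phi(x),b\rangle\ge\mu\varepsilon\|b\|^2$, we get
\begin{align*}
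\|w^+\|^2&\le\|q\|^2+\frac{\|b\|^2}{s^2}+\frac2s\langle\Phi(y)-\Phi(x),b\rangle-\frac{2\mu\varepsilon}s\|b\|^2\\
&\le\|q\|^2-\frac{\|b_1\|^2+\|b_2\|^2}{s^2}-\frac2s\langle w,b_1\rangle-\frac{2\mu\varepsilon}s\|b\|^2-\frac{2\eta}sm\\
&=\|q\|^2+\|w\|^2-\|u_1\|^2-\|u_2\|^2-2s\mu\varepsilon\|w-u_1-u_2\|^2-\frac{2\eta}sm .
\end{align*}
To conclude, use $s=\frac14$ and $\|q\|\le2\|b_2\|=\frac12\|u_2\|$.
\end{proof}

The constant $\Delta$ enters through the following observation. For every $\varepsilon>0$,
\begin{equation}\label{eq:start}
\xi\in\varepsilon^{-1}A(x)+\partial K_{\bar x}(x)\quad\Longrightarrow\quad K_{\bar x}(x)\le H_*+\Delta+\|\xi\| .
\end{equation}
Indeed, write $\xi=v/\varepsilon+q$ with $v\in A(x)$ and $q\in\partial K_{\bar x}(x)$. For $z\in Z$ we have $\langle v,x-z\rangle\ge0$, and therefore $K_{\bar x}(x)-K_{\bar x}(z)\le\langle q,x-z\rangle\le\langle\xi,x-z\rangle\le\|\xi\|$.

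\begin{lemma}\label{lem:warm}
There is $r_N\in\varepsilon_N^{-1}A(x_N)+\partial H(x_N)$ such that $\|r_N\|\le3$ and
\[
\|r_N\|^2+4\bigl(H(x_N)-H_*\bigr)\le4\Delta+\beta^2 .
\]
\end{lemma}
\begin{proof}
Put $\varrho_n(x):=\dist\bigl(0,\varepsilon_n^{-1}A(x)+\partial K_{\bar x}(x)\bigr)$. Apply Lemma \ref{lem:step} with $\mu=1$ and $\varepsilon'=\varepsilon=\varepsilon_n$, where $n\ge8$. The Cauchy--Schwarz inequality gives
\[
\|w\|^2\le\Bigl(1+\frac43+n\Bigr)\Bigl(\|u_1\|^2+\frac34\|u_2\|^2+\frac1n\|w-u_1-u_2\|^2\Bigr),
\]
so $\|w^+\|^2\le(1-\frac1{2n})\|w\|^2$. Each step with parameter $\varepsilon_n$ thus multiplies $\varrho_n$ by at most $e^{-1/(4n)}$.

After the very first step, \eqref{eq:step} gives $\|w^+\|\le2+4$, hence $\varrho_8\le24$. The other $127$ steps of that stage bring $\varrho_8$ below $1$. Since $\partial K_{\bar x}$ is bounded by $3$ on $X$, we have $\varrho_{2n}\le2\varrho_n+3$. By induction, every later stage starts with $\varrho_n\le5$ and ends with $\varrho_n\le5e^{-4}<1$.

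After line 3, there is therefore $\xi\in\varepsilon_N^{-1}A(x_N)+\partial K_{\bar x}(x_N)$ with $\|\xi\|\le\beta^2/9$. Take $r_N:=\xi-2(x_N-\bar x)$. Then $\|r_N\|\le3$ and $\|r_N\|^2\le4\|x_N-\bar x\|^2+5\|\xi\|$. The claim follows from \eqref{eq:start}.
\end{proof}

For $a\le n\le N$, define the discrete energy
\[
E_n:=\Bigl(1+\frac9{n^2}\Bigr)\|r_n\|^2+4\bigl(H(x_n)-H_*\bigr)\ge0 .
\]

\begin{lemma}\label{lem:energy}
For $a\le n<N$,
\[
E_n+\Bigl(\frac1n-\frac9{n^2}\Bigr)\|r_n\|^2\le E_{n+1}+\frac4{n(n+1)} .
\]
\end{lemma}
\begin{proof}
Note that $n\ge a\ge10$, and let $\nu:=\frac1{n(n+1)}$. Apply Lemma \ref{lem:step} with $\mu=-1$, $x=x_{n+1}$, $w=\varepsilon_{n+1}r_{n+1}$, $\varepsilon'=\varepsilon_{n+1}$ and $\varepsilon=\varepsilon_n$. Then $8(\varepsilon-\varepsilon')=16\nu$. By the descent lemma for $h$ and the Lipschitz continuity of $H$ on $X$,
\[
m\ge H(y)-H(x_{n+1})-\tfrac12\|y-x_{n+1}\|^2\ge H(x_n)-H(x_{n+1})-\tfrac14\|u_2\|-\tfrac1{32}\|u_1-w\|^2 .
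\]
We use $4\nu\|u_2\|\le\frac14\|u_2\|^2+16\nu^2$ and $\frac\nu2\|u_1-w\|^2\le\frac12\|u_1\|^2+\nu\|w\|^2$ to obtain
\begin{align*}
\|w_n\|^2+16\nu\bigl(H(x_n)-H(x_{n+1})\bigr)
&\le(1+\nu)\|w\|^2+\frac1n\|w-u_1-u_2\|^2-\frac{\|u_1\|^2+\|u_2\|^2}2+16\nu^2\\
&\le\Bigl(1+\nu+\frac1{n-4}\Bigr)\|w\|^2+16\nu^2 .
\end{align*}
The second line follows from $\|u_1\|^2+\|u_2\|^2\ge\frac12\|u_1+u_2\|^2$ and from \eqref{eq:young} with $\sigma=4/n$. Division by $4\nu$ gives
\[
\Bigl(1+\frac1n\Bigr)\|r_n\|^2+4\bigl(H(x_n)-H(x_{n+1})\bigr)\le\Bigl(1+\frac4{(n+1)(n-4)}+\frac1{(n+1)^2}\Bigr)\|r_{n+1}\|^2+4\nu .
\]
Since $n-4\ge\frac{n+1}2$, the last coefficient of $\|r_{n+1}\|^2$ is at most $1+9/(n+1)^2$.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass:disc} hold, and let $0<\alpha\le LD$ and $0<\beta\le\ell D$. Algorithm \ref{alg}, applied to the rescaled problem, returns an $(\alpha,\beta)$-KKT point. For an absolute constant $C$, it uses at most
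\[
C\Bigl(\frac{LD}{\alpha}+\frac{\ell^2D^2}{\beta^2}\Bigr)\ln\Bigl(\frac{3\ell D}{\beta}\Bigr)\exp\Bigl(\frac{4\ell\Delta}{\beta^2}\Bigr)
\]
evaluations of $V$, of $\nabla h$ and of proximal maps.
\end{theorem}
\begin{proof}
Summing Lemma \ref{lem:energy} and using Lemma \ref{lem:warm}, we find
\[
\sum_{n=a}^{N-1}\Bigl(\frac1n-\frac9{n^2}\Bigr)\|r_n\|^2\le E_N+\frac4a\le4\Delta+\beta^2+\frac{81}{N^2}+\frac4a\le4\Delta+3\beta^2 .
\]
The weights are positive, and their sum is at least $\ln(N/a)-\frac9{a-1}\ge4\Delta/\beta^2+3$. Hence the returned index satisfies $\|r_n\|\le\beta$. Write $r_n=p+v/\varepsilon_n$ with $p\in\partial H(x_n)$ and $v\in A(x_n)$. Then $\|v\|\le\varepsilon_n(1+\beta)\le4/a\le\alpha$, so \eqref{eq:KKT} holds with $\lambda=1/\varepsilon_n$. The total number of steps is at most $33N+\lceil4N\ln(9/\beta^2)\rceil$, and $N\le2a\exp(4\Delta/\beta^2+4)$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}
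In this section $\cH$ is separable and infinite-dimensional. An algorithm is given the constants, the point $\bar x$, and complete descriptions of $h$, $\hat h$ and $\hat f$. It learns about $V$ only by evaluating it at points of $\cH$, which it may choose adaptively and at random.

Let $\cN(\alpha,\beta)$ be the least $k$ for which some algorithm, on every instance satisfying Assumption \ref{ass:disc} with the given constants, makes at most $k$ evaluations and returns an $(\alpha,\beta)$-KKT point with probability at least $\frac12$. The algorithm need not return $v$, $p$ or $\lambda$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. If $\alpha,\beta>0$ and
\[
\eta:=C_0\,\ell D^2\Bigl(\frac\alpha{LD}+\Bigl(\frac\beta{\ell D}\Bigr)^{2/3}\Bigr)<\Delta\le\frac{\ell D^2}4,
\qquad\text{then}\qquad
\cN(\alpha,\beta)>\frac{LD}\alpha\exp\Bigl(\frac{4\ell(\Delta-\eta)}{\beta^2}\Bigr).
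\]
The bound holds already for instances in which $\hat h=0$, $h$ is a concave quadratic and $\hat f$ is an indicator function.
\end{theorem}

The hard operator has two blocks. The first forces the multiplier $\lambda$ of every KKT point to be exponentially large. The second must then be solved to accuracy $\beta/\lambda$, which is expensive.

\subsection{A monotone operator that forces large multipliers}
Let $\cG$ be the space of square-summable real sequences, with canonical basis $(e_i)$. Let $B_\rho$ be its closed ball of radius $\rho$ about $0$, and let $P_\rho$ be the projection onto $B_\rho$. We use the theorem of Benyamini and Sternfeld \cite{BS}: \emph{in an infinite-dimensional normed space there is a Lipschitz map from the closed unit ball to the unit sphere that is the identity on the sphere.} Fix such a map $R$ for $\cG$, and put $\kappa:=1+\operatorname{Lip}(R)$ and $C_0:=\kappa+16$.

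Assume the hypotheses of Theorem \ref{thm:lower}, in the units \eqref{eq:norm}, and define
\[
\rho:=\beta^{1/3},\quad\gamma:=\beta(1+9\rho^2),\quad c:=\frac4{\gamma^2}\Bigl(1-\frac{\kappa\gamma}\rho\Bigr),\quad T:=2(\Delta-3\rho^2),\quad\Delta':=\Delta-4\rho^2-6\alpha .
\]
From $\eta=C_0(\alpha+\rho^2)<\Delta\le\frac14$ we obtain $\alpha,\rho^2<\frac1{64}$, $\Delta'>0$ and $\kappa\gamma/\rho\le2\kappa\rho^2\le\frac12$. In particular, $\gamma\le\rho$. Moreover, $c\ge4\beta^{-2}(1-(2\kappa+18)\rho^2)$, and hence
\begin{equation}\label{eq:exponent}
c\Delta'\ge\frac{4(\Delta-\eta)}{\beta^2}.
\end{equation}

The construction has three ingredients. The first is the vector field
\[
W(u):=\min\bigl\{1,\max\{2-\|u\|/\rho,0\}\bigr\}\,R\bigl(P_1(u/\rho)\bigr),\qquad u\in\cG .
\]
It is $(\kappa/\rho)$-Lipschitz, is bounded by $1$, and vanishes for $\|u\|\ge2\rho$. Furthermore,
\begin{equation}\label{eq:W}
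\|W(u)\|=1\ \text{ if }\|u\|\le\rho,\qquad W(u)=u/\rho\ \text{ if }\|u\|=\rho .
\end{equation}
The second is the convex function
\[
\psi(u,t):=\tfrac12\|u\|^2-\tfrac12\dist(u,B_{2\rho})^2+\tfrac12t\quad\text{on }\cG\times\R,\qquad\nabla\psi(u,t)=\bigl(P_{2\rho}u,\tfrac12\bigr).
\]
The third is the continuous function $\varphi:\R\to(0,3\alpha]$ that equals $3\alpha$ on $[T/2,\infty)$ and solves $\varphi'=\min\{c\varphi,\frac12\}$ on $(-\infty,T/2)$. It is nondecreasing and $\frac12$-Lipschitz, and $\ln\varphi$ is $c$-Lipschitz. The equality $\varphi'=\frac12$ can hold only on an interval of length at most $6\alpha$ ending at $T/2$. Thus $\varphi'=c\varphi$ to the left of $T/2-6\alpha=\rho^2+\Delta'$, and
\begin{equation}\label{eq:small}
\varphi(\rho^2)\le3\alpha e^{-c\Delta'}.
\end{equation}
The first block is
\[
V_1(u,t):=\varphi\bigl(\psi(u,t)\bigr)\,\bigl(P_{2\rho}u+\gamma W(u),\tfrac12\bigr).
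\]
Without the term $\gamma W$, this would be the gradient of a convex function. The next lemma shows that the twist $\gamma W$ is compatible with monotonicity as long as $\ln\varphi$ grows at rate at most $c\approx4/\beta^2$. This is the source of the constant $4$.

\begin{lemma}\label{lem:mono}
The operator $V_1$ is monotone and $1$-Lipschitz on $\cG\times\R$.
\end{lemma}
\begin{proof}
The scalar factor of $V_1$ is $\frac12$-Lipschitz and at most $3\alpha$. The vector factor is $2$-Lipschitz and has norm at most $1$. So the Lipschitz constant of $V_1$ is at most $\frac12+6\alpha\le1$.

On $\{\|u\|\ge2\rho\}$, the operator agrees with $\nabla(\Theta\circ\psi)$, where $\Theta'=\varphi$. The function $\Theta\circ\psi$ is convex on the whole space, because $\Theta$ is convex and increasing. Every segment splits into at most three pieces, each lying in $\{\|u\|\ge2\rho\}$ or in $\{\|u\|\le2\rho\}$, and monotonicity along a segment follows from monotonicity along its pieces. It therefore suffices to consider two points $x_i=(u_i,t_i)$ with $u_1,u_2\in B_{2\rho}$.

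Write $\psi_i:=\psi(x_i)$, $\varphi_i:=\varphi(\psi_i)$, $W_i:=W(u_i)$, $\bar\varphi:=\frac12(\varphi_1+\varphi_2)$ and $b:=u_1-u_2$. Since $\psi$ is quadratic in this region,
\[
\langle\varphi_1\nabla\psi(x_1)-\varphi_2\nabla\psi(x_2),x_1-x_2\rangle=(\varphi_1-\varphi_2)(\psi_1-\psi_2)+\bar\varphi\|b\|^2 .
\]
The identity $\varphi_1W_1-\varphi_2W_2=(\varphi_1-\varphi_2)\frac{W_1+W_2}2+\bar\varphi(W_1-W_2)$ gives
\[
\gamma\langle\varphi_1W_1-\varphi_2W_2,b\rangle\ge-\gamma|\varphi_1-\varphi_2|\,\|b\|-\frac{\kappa\gamma}\rho\,\bar\varphi\|b\|^2 .
\]
The logarithmic mean is at most the arithmetic mean, so $|\varphi_1-\varphi_2|\le\bar\varphi\,|\ln\varphi_1-\ln\varphi_2|\le c\bar\varphi\,|\psi_1-\psi_2|$. Since $\varphi$ is nondecreasing and $1-\kappa\gamma/\rho=c\gamma^2/4$, we conclude that
\[
\langle V_1(x_1)-V_1(x_2),x_1-x_2\rangle\ge\frac{|\varphi_1-\varphi_2|^2}{c\bar\varphi}-\gamma|\varphi_1-\varphi_2|\,\|b\|+\frac{c\bar\varphi\gamma^2}4\|b\|^2 .
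\]
The right-hand side is a square.
\end{proof}

Identify $\cH$ with $\cG\times\R\times\cG$. Given a monotone $1$-Lipschitz operator $V_2$ on $\cG$, consider the instance
\begin{equation}\label{eq:instance}
\begin{gathered}
V(u,t,z):=\bigl(V_1(u,t),V_2(z)\bigr),\qquad X:=B_\rho\times[0,T]\times B_\rho,\\
h(u,t,z):=-\tfrac12\|u\|^2-\tfrac12t,\qquad\hat h:=0,\qquad\bar x:=0,
\end{gathered}
\end{equation}
where $\hat f$ is the indicator function of $X$. Parts (i) and (ii) of Assumption \ref{ass:disc} hold with $L=\ell=D=1$, because $\rho\le\frac18$ and $T\le\frac12$. The $t$-component of $V$ is positive, so every point of $Z$ has $t=0$. At such a point, $H+\|\cdot\|^2\le2\rho^2$. Since $H_*=-\frac12(\rho^2+T)$, part (iii) holds as well.

\begin{lemma}\label{lem:mult}
If $(u,t,z)$ satisfies \eqref{eq:KKT} for the instance \eqref{eq:instance}, then
\[
\lambda\ge\frac{e^{c\Delta'}}{6\alpha}\qquad\text{and}\qquad\dist\bigl(0,V_2(z)+N_{B_\rho}(z)\bigr)\le6\alpha\beta e^{-c\Delta'}.
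\]
\end{lemma}
\begin{proof}
Abbreviate $\varphi=\varphi(\psi(u,t))$ and $W=W(u)$. We have $p=(-u,-\frac12,0)$, and $v=(v_u,v_t,v_z)$ satisfies
\[
v_u=\varphi\,(u+\gamma W)+\nu u,\qquad v_t\in\tfrac12\varphi+N_{[0,T]}(t),\qquad v_z\in V_2(z)+N_{B_\rho}(z),
\]
where $\nu\ge0$, and $\nu=0$ unless $\|u\|=\rho$.

If $t=T$, then $\varphi=3\alpha$ and $v_t\ge\frac32\alpha$. This contradicts $\|v\|\le\alpha$.

If $0<t<T$, then $v_t=\frac12\varphi$. Let $\zeta:=\bigl(W,-2(\langle u,W\rangle+\gamma),0\bigr)$. By \eqref{eq:W},
\[
\langle v,\zeta\rangle=\nu\langle u,W\rangle\ge0,\qquad\langle p,\zeta\rangle=\gamma,\qquad\|\zeta\|\le\sqrt{1+16\rho^2}<1+9\rho^2 .
\]
Hence $\|p+\lambda v\|\ge\gamma/\|\zeta\|>\beta$, which is again a contradiction.

So $t=0$, and therefore $v_t\le\frac12\varphi\le\frac12\varphi(\rho^2)$. The $t$-component of \eqref{eq:KKT} gives $\lambda v_t\ge\frac12-\beta\ge\frac14$. The first claim now follows from \eqref{eq:small}, and the second from $\lambda\|v_z\|\le\beta$.
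\end{proof}

\subsection{A block that is expensive to solve accurately}
The second block is a chain of the kind used in lower bounds for fixed-point problems \cite{PR}. As in \cite{WS}, a threshold makes it robust against randomization. Given $n\ge1$, put
\[
\tau:=\frac\rho{\sqrt n},\qquad\tau_0:=\frac\tau{2n},\qquad\pi(\sigma):=\min\bigl\{\tau,\max\{\sigma-\tau_0,0\}\bigr\}.
\]
For distinct indices $i_1,\dots,i_n$ and $1\le j\le n$, define
\[
S_j(z):=\tau e_{i_1}+\sum_{k=1}^{j-1}\pi\bigl((P_\rho z)_{i_k}\bigr)e_{i_{k+1}},\qquad V_2:=\tfrac12(\mathrm{Id}-S_n).
\]
The map $S_n$ is nonexpansive and takes values in $B_\rho$. In particular, $V_2$ is monotone and $1$-Lipschitz.

\begin{lemma}\label{lem:chain}
If $z\in B_\rho$ and $z_{i_n}\le\tau_0$, then $\dist\bigl(0,V_2(z)+N_{B_\rho}(z)\bigr)\ge\rho/(4n)$.
\end{lemma}
\begin{proof}
If $\|z\|=\rho$, then $\langle V_2(z),z\rangle\ge0$. So in every case the distance equals $\frac12\|y\|$, where $y:=z-S_n(z)$. Put $m_k:=\min\{z_{i_k},\tau\}$. Since $\pi(\sigma)\ge\min\{\sigma,\tau\}-\tau_0$, we have
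\[
m_1\ge\tau-|y_{i_1}|,\qquad m_{k+1}\ge m_k-\tau_0-|y_{i_{k+1}}|\quad(1\le k<n).
\]
Summing and using $m_n\le\tau_0$ gives $\sum_k|y_{i_k}|\ge\tau-n\tau_0=\tau/2$. Hence $\|y\|\ge\tau/(2\sqrt n)=\rho/(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $N_0:=e^{c\Delta'}/\alpha$ and $n:=\lfloor N_0\rfloor+1\le2N_0$. By \eqref{eq:exponent}, it suffices to rule out algorithms that make $n-1$ evaluations. Draw $(i_1,\dots,i_n)$ uniformly among the tuples of distinct elements of $\{1,\dots,M\}$, where $M>n+8n^5$, and use the instance \eqref{eq:instance}.

Fix the random seed of the algorithm. Consider the auxiliary run in which the $j$-th query is answered with $S_j$ in place of $S_n$. Let $z^1,\dots,z^{n-1}$ be the third components of the queries in this run, and let $z^n$ be that of the output. Then $z^j$ depends only on $i_1,\dots,i_{j-1}$. The set
\[
I_j:=\{i:(P_\rho z^j)_i>\tau_0\}
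\]
has at most $\rho^2/\tau_0^2=4n^3$ elements. Given $i_1,\dots,i_{j-1}$, each $i_k$ with $k\ge j$ is uniform on the remaining indices. By the union bound, the event
\[
i_k\notin I_j\quad\text{for all }1\le j\le k\le n
\]
has probability at least $1-4n^5/(M-n)>\frac12$.

On this event, $S_j(z^j)=S_n(z^j)$ for every $j$. By induction, the true run then coincides with the auxiliary run. If its output were an $(\alpha,\beta)$-KKT point, we would have $z^n\in B_\rho$ and $z^n_{i_n}\le\tau_0$. Lemmas \ref{lem:mult} and \ref{lem:chain} would give $\rho/(4n)\le6\beta/N_0$, that is,
\[
n\ge\frac{N_0}{24\rho^2}>2N_0 .
\]
This is impossible. Averaged over the seed and the indices, the success probability is thus less than $\frac12$. It is therefore less than $\frac12$ for some fixed choice of indices.
\end{proof}

\subsection{The sharp complexity}
Combining the two bounds gives the main result.

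\begin{theorem}\label{thm:main}
Let $\cH$ be separable and infinite-dimensional. Fix $L,\ell,D>0$ and $0<\Delta\le\ell D^2/4$. For the class of problems defined by Assumption \ref{ass:disc}, the following statements hold.
\begin{enumerate}[\rm(i)]
\item As $(\alpha,\beta)\to(0,0)$,
\[
\cN(\alpha,\beta)=\frac{LD}\alpha\exp\Bigl((4+o(1))\frac{\ell\Delta}{\beta^2}\Bigr),
\]
and the deterministic Algorithm \ref{alg} attains this bound.
\item For every $\delta\in(0,1)$, as $k\to+\infty$,
\[
\inf\bigl\{\beta>0:\cN(LDk^{-\delta},\beta)\le k\bigr\}=(2+o(1))\sqrt{\frac{\ell\Delta}{(1-\delta)\ln k}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In Theorem \ref{thm:lower} we have $\eta\to0$. In Theorem \ref{thm:upper}, the factor in front of the exponential is at most $2C\alpha^{-1}\beta^{-2}\ln(3/\beta)=\alpha^{-1}\exp(o(\beta^{-2}))$. This proves (i).

For (ii), fix $\sigma>0$ and take $\beta^2=4\sigma\Delta/((1-\delta)\ln k)$. By (i), $\cN(k^{-\delta},\beta)=k^{\delta+(1-\delta)/\sigma+o(1)}$. For large $k$, this is smaller than $k$ if $\sigma>1$ and larger than $k$ if $\sigma<1$. The claim follows because $\cN$ is nonincreasing in $\beta$.
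\end{proof}

\begin{remark}[Potential inner levels]
Suppose that $V=\nabla f$, and let $\alpha,\beta\le1$. One proximal gradient step on $f+\hat f$ brings its optimality gap to at most $\frac12$. With $\varepsilon=\alpha/2$, the gap of $f+\hat f+\varepsilon H$ is then at most $1$. Within $k$ further steps, the proximal gradient method for this function finds a subgradient of norm $\cO(k^{-1/2})$ \cite[Chapter 10]{Beck}. A subgradient of norm at most $\varepsilon\beta$ yields \eqref{eq:KKT}, so $\cO(\alpha^{-2}\beta^{-2})$ evaluations suffice. The exponential in Theorem \ref{thm:main} is thus due to the absence of an inner potential.
\end{remark}

\begin{remark}[Large finite dimension]
For deterministic algorithms, the lower bound also holds in $\R^d$ for $d\ge8n^4$, with $n$ as in the proof of Theorem \ref{thm:lower}. Let $u$ range over $\R^{2n}$ and $z$ over $\R^{d-2n-1}$, and build the instance during the run. When the $j$-th query or the output $(u,t,z)$ appears, choose $i_j$ outside $I_1\cup\dots\cup I_j$ and different from the earlier indices. Also extend a partially defined linear isometry $U:\R^{2n}\to\cG$ by at most two dimensions, so that its domain contains $u$ and its range contains $W(Uu)$.

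At the end, extend $U$ to all of $\R^{2n}$ and replace $W$ by $U^*\circ W\circ U$. The values of this field at the queries do not depend on later extensions. It has the properties used in Lemma \ref{lem:mono}. It also satisfies \eqref{eq:W} at the output, which is all that Lemma \ref{lem:mult} needs.
\end{remark}

\section{A polynomial method in finite dimension}
Algorithm \ref{alg} visits only $\cO(1+\ell\Delta/\beta^2)$ dyadic scales of $\varepsilon$ in its main loop. It is expensive because an extragradient method needs of order $1/\varepsilon$ steps at scale $\varepsilon$. In $\R^d$, cutting planes reduce this dependence to $\ln(1/\varepsilon)$.

\begin{theorem}\label{thm:finite}
Let $\cH=\R^d$, let Assumption \ref{ass:disc} hold, and let $0<\alpha\le LD$ and $0<\beta\le\ell D$. Put $J:=\lceil32\ell\Delta/\beta^2\rceil$. A deterministic algorithm finds an $(\alpha,\beta)$-KKT point with
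\[
\cO\Bigl(d^2J\Bigl(J+\ln\frac{LD}\alpha+\ln\frac{\ell D}\beta\Bigr)\Bigr)
\]
evaluations of $V$, of $\nabla h$ and of proximal maps, and with $\cO(d^2)$ operations on real numbers per evaluation.
\end{theorem}
\begin{proof}
Let $\tau:=\beta^2/128$, $x_{-1}:=\bar x$ and $\varepsilon_j:=2^{j-J-1}\alpha$. For $j=0,\dots,J$, compute a point $x_j$ for which there is
\begin{equation}\label{eq:implicit}
\xi_j\in\varepsilon_j^{-1}A(x_j)+\partial H(x_j)+2(x_j-x_{j-1}),\qquad\|\xi_j\|\le\tau .
\end{equation}
Put $b_j:=x_j-x_{j-1}$. The algorithm returns the point $x_j$, $1\le j\le J$, for which $\|b_j\|$ is smallest.

\emph{Correctness.} Write $r_j:=\xi_j-2b_j=v_j/\varepsilon_j+p_j$ with $v_j\in A(x_j)$ and $p_j\in\partial H(x_j)$. For $j\ge1$ we have $\varepsilon_j=2\varepsilon_{j-1}$, so the monotonicity of $A$ gives
\[
\langle2p_j-p_{j-1},b_j\rangle\le\langle2r_j-r_{j-1},b_j\rangle\le-3\|b_j\|^2+\|b_{j-1}\|^2+3\tau .
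\]
By \eqref{eq:weak} at $x_j$ and at $x_{j-1}$, the left-hand side is at least $H(x_j)-H(x_{j-1})-\frac32\|b_j\|^2$. Therefore
\[
\bigl(H(x_j)+\|b_j\|^2\bigr)+\tfrac12\|b_j\|^2\le\bigl(H(x_{j-1})+\|b_{j-1}\|^2\bigr)+3\tau .
\]
By \eqref{eq:start}, $H(x_0)+\|b_0\|^2\le H_*+\Delta+\tau$. Summation shows that the returned index satisfies $\|b_j\|^2\le2\Delta/J+8\tau\le\beta^2/8$. Hence $\|r_j\|\le\beta/\sqrt2+\tau\le\beta$ and $\|v_j\|\le\varepsilon_J(1+\beta)\le\alpha$.

\emph{Cost.} We solve \eqref{eq:implicit} by the ellipsoid method for fixed points; compare \cite{HKS}. Let $\varepsilon:=\varepsilon_j\le\frac12$ and $\Phi:=V+\varepsilon(\nabla h+2(\cdot-x_{j-1}))$. This operator is $\varepsilon$-strongly monotone and $3$-Lipschitz. With $\sigma:=\varepsilon/9$, the map
\[
Q:=\prox_{\sigma(\hat f+\varepsilon\hat h)}\circ(\mathrm{Id}-\sigma\Phi)
\]
is a contraction, with a fixed point $x^\circ\in X$. For every $x$, the vector $(x-Qx)/\sigma+\Phi(Qx)-\Phi(x)$ belongs to $(\Phi+\partial\hat f+\varepsilon\partial\hat h)(Qx)$ and has norm at most $12\|x-Qx\|/\varepsilon$. So $x_j:=Qx$ satisfies \eqref{eq:implicit} as soon as $\|x-Qx\|\le\omega:=\tau\varepsilon^2/12$.

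Since $Q$ is nonexpansive, $\langle x-Qx,x-x^\circ\rangle\ge\frac12\|x-Qx\|^2$. If $\|x-Qx\|>\omega$, the half-space $\{y:\langle x-Qx,x-y\rangle\ge0\}$ therefore contains the ball of radius $\omega/2$ about $x^\circ$. Start from the ball of radius $2$ about $\bar x$, and cut with this half-space at the center of the current ellipsoid until a center satisfies $\|x-Qx\|\le\omega$. Each update takes $\cO(d^2)$ operations and multiplies the volume by at most $e^{-1/(2d+2)}$ \cite{GLS}; for $d=1$ it is bisection. There are thus at most $2d(d+1)\ln(4/\omega)$ cuts. Finally, $\ln(4/\omega)=\cO(J+\ln\frac1\alpha+\ln\frac1\beta)$, and there are $J+1$ subproblems.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AC10} H. Attouch and M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. \emph{J. Differential Equations} 248 (2010), 1315--1344.

\bibitem{AS11} H. Attouch and B. F. Svaiter. A continuous dynamical Newton-like approach to solving monotone inclusions. \emph{SIAM J. Control Optim.} 49 (2011), 574--598.

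\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\bibitem{Beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{BS} Y. Benyamini and Y. Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. \emph{Proc. Amer. Math. Soc.} 88 (1983), 439--445.

\bibitem{BCH} R. I. Bo\c t, E. Chenchene and D. A. Hulett. Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181, 2026.

\bibitem{BCH2} R. I. Bo\c t, E. Chenchene and D. A. Hulett. Fast diagonal methods for convex optimization over monotone inclusions. arXiv:2612.00366, 2026.

\bibitem{Cabot05} A. Cabot. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. \emph{SIAM J. Optim.} 15 (2005), 555--572.

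\bibitem{COZ} Y. Cai, A. Oikonomou and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. \emph{NeurIPS}, 2022.

\bibitem{CJHM} J. Cao, R. Jiang, E. Yazdandoost Hamedani and A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155, 2025.

\bibitem{DMSS} P. Dvurechensky, M. Marschner, S. Shtern and M. Staudigl. Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791, 2025.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity} 5 (1989), 379--416.

\bibitem{HKS} Z. Huang, L. Khachiyan and K. Sikorski. Approximating fixed points of weakly contracting mappings. \emph{J. Complexity} 15 (1999), 200--213.

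\bibitem{JAMH} R. Jiang, N. Abolfazli, A. Mokhtari and E. Yazdandoost Hamedani. A conditional gradient-based method for simple bilevel optimization with convex lower-level problem. \emph{AISTATS}, 2023.

\bibitem{MS} R. Merchav and S. Sabach. A first-order method for nonconvex simple bi-level optimization. arXiv:2611.39663, 2026.

\bibitem{PR} J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. \emph{ICML}, 2022.

\bibitem{SY} S. Samadi and F. Yousefian. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. arXiv:2307.12511, 2023.

\bibitem{Solodov07} M. Solodov. An explicit descent method for bilevel convex optimization. \emph{J. Convex Anal.} 14 (2007), 227--237.

\bibitem{ULG} M. Upadhyaya, P. Latafat and P. Giselsson. A Lyapunov analysis of Korpelevich's extragradient method with fast and flexible extensions. Preprint, 2025.

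\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}

\end{document}
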